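\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\fG}{\mathfrak G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Lim}{\operatorname{Lim}}

\begin{document}

\title{Uniform Bounds on Randomization and Regret for\\ Stochastic Differential Games with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\hskip4mm
We consider stochastic differential games driven by a Brownian motion and a Poisson random measure, with Lipschitz dynamics, compact action sets, possibly random coefficients, and cost functionals given by Lipschitz backward stochastic differential equations (BSDEs). The game is played control against control, and each player is confined to an arbitrary set of predictable controls. This covers private information on the past and private noisy observation, but not noiseless observation of the opponent. Isaacs' condition is not assumed. We bound three quantities uniformly in the probability space and in the players' information: the number of controls in an $\eps$-optimal lottery; the number of repetitions needed to bring the average regret below $\eps$ when the opponent's earlier lotteries are revealed; and the support size of an $\eps$-correlated equilibrium. These bounds depend on the coefficients only through their growth, Lipschitz and continuity bounds, but they are not explicit. If the action sets are finite and the players act only through a Girsanov density and a bounded running payoff, then $\eps^{-2+o(1)}$ controls suffice, and the exponent $2$ is optimal in the worst case. With controlled volatility the worst case exceeds $\eps^{-6}$ for small $\eps$.

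\section{Introduction}

This paper is concerned with the amount of randomization needed by the players of a stochastic differential game (SDG) with jumps. The theory of zero-sum SDGs goes back to Fleming and Souganidis~\cite{FS}, who let a strategy play against a control and obtained a value under Isaacs' condition. Buckdahn and Li~\cite{BL} treated cost functionals defined by BSDEs. Jumps were added by Biswas~\cite{Bi} and by Buckdahn, Hu and Li~\cite{BHL}, whose paper is our starting point. Its controls may depend on what happened before the game, and its authors show that the value functions are nevertheless deterministic. A past known to both players is of no use to them.

A past known to only one player is a randomizing device, and such a device is needed as soon as Isaacs' condition fails or the players have different information. Buckdahn, Li and Quincampoix~\cite{BLQ} obtain a value without Isaacs' condition by drawing new lotteries on each interval of a partition whose mesh tends to zero. S\^{\i}rbu~\cite{Si} lets the players mix continuously in time. Randomization is also essential in the games with asymmetric information of Cardaliaguet and Rainer~\cite{CR} and in the stopping games of De Angelis, Merkulov and Palczewski~\cite{DMP}. For cooperating agents with different observations we refer to Pradhan and Y\"uksel~\cite{PY}.

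How large must these lotteries be? In a matrix game whose second player has $k$ pure strategies, the first player has an $\eps$-optimal lottery over $O(\eps^{-2}\log k)$ strategies (Alth\"ofer~\cite{Al}, Lipton and Young~\cite{LY}). The same logarithm appears in the standard regret bounds for repeated play. For a discretized SDG it tends to infinity as time and observations are refined, so these bounds say nothing about the game itself.

We show that this divergence does not take place. We use the dynamics and the nonlinear cost functional of~\cite{BHL}, allow the coefficients to be random, and confine each player to an arbitrary set of predictable controls. Under the Lipschitz, growth and equicontinuity assumptions (H3.1)--(H3.3), the game has a value in finite lotteries, and $\eps$-optimal lotteries can be chosen of a size which depends neither on the probability space nor on the admissible sets (Theorem~\ref{t:lot}). There is a learning rule whose average regret against all admissible controls tends to zero with the same uniformity (Theorem~\ref{t:reg}). Games with several players have $\eps$-correlated equilibria of uniformly bounded support (Theorem~\ref{t:ce}). These three bounds come from a compactness argument and are not explicit.

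For games with finite action sets in which the players control only a Girsanov density and a bounded running payoff, we determine the exponent. Lotteries over $\eps^{-2+o(1)}$ controls suffice, whatever the players observe (Theorem~\ref{t:gir}). Thus $(2+o(1))\log_2(1/\eps)$ coin tosses before the game replace all randomization during the game. In the worst case over admissible sets the exponent $2$ cannot be lowered. It does not survive control of the volatility, where the worst case over admissible sets and Lipschitz payoffs exceeds $\eps^{-6}$ (Theorem~\ref{t:low}).

The general results rest on Theorem~\ref{t:main}, a uniform version of Grothendieck's double limit property~\cite{Gr} for the cost functional. That properties of this kind govern minimax theorems and learning is known; see Young~\cite{Yo}, Hanneke, Livni and Moran~\cite{HLM} and Daskalakis and Golowich~\cite{DG}. Our task is to prove such a property for It\^o's calculus, and there are two obstacles. Rapidly oscillating controls create, through $\int u_sv_s\,dB_s$, a new noise which belongs to neither player. Moreover, the driver of the BSDE depends nonlinearly on the integrand $Z$, which is not continuous under weak convergence. We isolate the new noise in exponential martingales, and we control $Z$ by a conditional least squares regression whose residual is a difference of bounded supermartingales. The exponent $2$ has a different source: we arrange Girsanov densities in a matrix valued martingale and estimate its Schatten norms.

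Section~2 collects known tools. Section~3 describes the games and states Theorem~\ref{t:main}, whose proof is postponed to the Appendix. Section~4 derives the bounds on lotteries, regret and correlated equilibria. The explicit upper and lower bounds are proved in Section~5.

\section{Preliminaries}

We fix $T>0$ and a $\sigma$-finite measure $\lambda$ on $E=\R^\ell\setminus\{0\}$. A \emph{Wiener--Poisson basis} is a complete probability space $(\Omega,\F,P)$ carrying three independent objects: a $d$-dimensional Brownian motion $B$, a Poisson random measure $\mu$ on $(0,T]\times E$ with compensator $ds\,\lambda(de)$, and a $\sigma$-field $\F_0$. The latter is arbitrary and represents the past. We write $\tilde\mu$ for the compensated measure, $(\F_s)$ for the augmented filtration generated by $\F_0,B,\mu$, and $\mathcal P$ for its predictable $\sigma$-field.

The following facts are standard; see Tang and Li~\cite{TL} and Barles, Buckdahn and Pardoux~\cite{BBP}.

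\begin{lemma}\label{l:bsde}
{\rm(i)} For $\xi\in L^2(\F_T)$ there are unique square integrable predictable $Z,K$ such that
\begin{equation}\label{e:rep}
N_s:=\E[\xi|\F_s]=N_0+\int_0^sZ_t\,dB_t+\int_0^s\!\!\int_EK_t(e)\,\tilde\mu(dt,de).
\end{equation}
{\rm(ii)} Let $g(s,y,z,k)$ be predictable and uniformly Lipschitz in $(y,z,k)\in\R\times\R^d\times L^2(\lambda)$, with $g(\cdot,0,0,0)$ square integrable. Then the BSDE with data $(\xi,g)$ has a unique square integrable solution $(Y,Z,K)$. The Picard iterates started at zero converge to it in $L^2$, at a rate depending only on $T$, the Lipschitz constant and the $L^2$-norms of $\xi$ and $g(\cdot,0,0,0)$.
\end{lemma}

A \emph{lottery} on a set $A$ is a finitely supported probability measure, and $\Delta(A)$ denotes the set of lotteries. An \emph{$N$-lottery} is the uniform distribution on a list of $N$ elements, repetitions being allowed. Payoffs are extended to lotteries by averaging. We need a minimax theorem of a classical type (compare~\cite{Yo}).

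\begin{lemma}\label{l:mm}
Let $G:A\times A'\to\R$ be bounded. Suppose that there are no numbers $c<c'$ and sequences $p_n\in\Delta(A)$, $q_m\in\Delta(A')$ with $G(p_n,q_m)\le c$ for $n\le m$ and $G(p_n,q_m)\ge c'$ for $n>m$. Then
$\sup_{p\in\Delta(A)}\inf_{q\in\Delta(A')}G(p,q)=\inf_{q\in\Delta(A')}\sup_{p\in\Delta(A)}G(p,q)$.
\end{lemma}

\begin{proof}
Suppose that $\sup\inf<c<c'<\inf\sup$, and start from any $p_1$. Given $p_1,\dots,p_n$, the convex set $\{(G(p_i,q))_{i\le n}:q\in\Delta(A')\}$ meets $(-\infty,c)^n$. Otherwise a separating hyperplane would give a mixture $p$ of the $p_i$ with $G(p,\cdot)\ge c$. This provides $q_n$. The symmetric argument provides $p_{n+1}$ with $G(p_{n+1},q_i)>c'$ for $i\le n$. These sequences contradict the assumption.
\end{proof}

Finally, let $|A|_r$ be the Schatten norm of a matrix $A$, that is, the $\ell^r$-norm of its singular values. The next inequality follows from Theorem~1 of Ball, Carlen and Lieb~\cite{BCL} and Jensen's inequality.

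\begin{lemma}\label{l:bcl}
For $r\ge2$ and matrices $A,A'$ of the same size,
$|A+A'|_r^2+|A-A'|_r^2\le2|A|_r^2+2(r-1)|A'|_r^2$.
\end{lemma}

\section{Stochastic differential games with jumps and arbitrary admissible sets}

Let $U,V$ be compact metric spaces, and let $\cU,\cV$ be the sets of predictable processes with values in $U$ and $V$. To $(u,v)\in\cU\times\cV$ we associate the $\R^\nu$-valued solution of
\begin{equation}\label{e:sde}
dX_s=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_E\gamma(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\qquad X_0=\zeta,
\end{equation}
and the solution of the real valued BSDE
\begin{equation}\label{e:bsde}
\begin{aligned}
-dY_s={}&f\Big(s,X_s,Y_s,Z_s,\int_EK_s(e)\,l(s,X_s,u_s,v_s,e)\lambda(de),u_s,v_s\Big)ds\\
&-Z_s\,dB_s-\int_EK_s(e)\tilde\mu(ds,de),\qquad Y_T=\Phi(X_T).
\end{aligned}
\end{equation}
The coefficients may be random. They are jointly measurable, $b,\sigma,\gamma,f,l$ are predictable in $(\omega,s)$, $\Phi$ is $\F_T$-measurable in $\omega$, and $\zeta$ is $\F_0$-measurable. We fix $C_0\ge1$, a nonnegative $\rho\in L^2(\lambda)$ and moduli of continuity $\varpi_R$, $R>0$. The following assumptions are to hold for all $(\omega,s,u,v)$.

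\begin{itemize}
\item[(H3.1)] $\E|\zeta|^2\le C_0$, $|b|+|\sigma|\le C_0(1+|x|)$ and $|\gamma|\le\rho(e)(1+|x|)$. As functions of $x$, $b$ and $\sigma$ are $C_0$-Lipschitz and $\gamma$ is $\rho(e)$-Lipschitz.
\item[(H3.2)] $f$ is $C_0$-Lipschitz in each of $y,z,k$. Moreover $|f(s,x,0,0,0,u,v)|+|\Phi(x)|\le C_0(1+|x|)$ and $|l|\le\rho(e)$.
\item[(H3.3)] On $\{|x|,|y|,|z|,|k|\le R\}\times U\times V$, each of $b,\sigma,\gamma,f,l,\Phi$ has the modulus of continuity $\varpi_R$. Here $\gamma$ and $l$ are regarded as maps into $L^2(\lambda)$.
\end{itemize}

We call $T,\nu,d,\lambda,\rho,U,V,C_0,(\varpi_R)$ the \emph{structural data}. We denote by $\fG$ the class of all games, on all Wiener--Poisson bases, which satisfy (H3.1)--(H3.3) with these data. The coefficients of each game in~\cite{BHL} satisfy these assumptions for suitable data. The monotonicity of $f$ in $k$ and the sign condition on $l$ imposed there are not needed.

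The cost functional is
\[
J(u,v):=\E[Y_0].
\]
By the usual estimates, $|J|\le C_J$ on $\fG$ for a structural constant $C_J>0$.

\begin{definition}
\emph{Admissible sets} are arbitrary nonempty subsets $\cU_0\subset\cU$ and $\cV_0\subset\cV$. Player~I chooses $p\in\Delta(\cU_0)$ and maximizes $J(p,q)$, and Player~II chooses $q\in\Delta(\cV_0)$ and minimizes it. The game has the \emph{value} $w$ if $\sup_p\inf_qJ=\inf_q\sup_pJ=w$. In this case $p$ is \emph{$\eps$-optimal} if $J(p,\cdot)\ge w-\eps$ on $\cV_0$, and $q$ is $\eps$-optimal if $J(\cdot,q)\le w+\eps$ on $\cU_0$.
\end{definition}

\begin{remark}\label{r:obs}
Feedback from noisy observations is contained in this setting, by the usual change of measure~\cite{FP}. Let $f=g(s,x,u,v)+h(s,x,u,v)\cdot z+k$ and $l\ge-1$, and let
\begin{equation}\label{e:dens}
d\Lambda_s=\Lambda_{s-}\Big(h\,dB_s+\int_El\,\tilde\mu(ds,de)\Big),\qquad\Lambda_0=1,
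\end{equation}
where $g,h,l$ are evaluated at $(s,X_{s-},u_s,v_s)$. It\^o's formula for $\Lambda Y$ gives
\begin{equation}\label{e:lin}
J(u,v)=\E\Big[\Lambda_T\Phi(X_T)+\int_0^T\Lambda_s\,g\,ds\Big].
\end{equation}
This is the classical payoff under $P^{u,v}=\Lambda_TP$. Suppose, for instance, that $B=(B^0,S^1,S^2)$, that $\sigma$ acts only on $B^0$, and that $h=(0,h^1,h^2)$. Under $P^{u,v}$ we then have $dS^i=h^i(s,X_s,u_s,v_s)ds+dW^i$ with Brownian motions $W^i$. The controls of Player $i$ may be required to depend only on $S^i$ and on some part of $\F_0$. Delays and limited memory merely change the admissible sets. Noiseless observation of the opponent's control, or of a state whose volatility he controls, is not covered.
\end{remark}

\begin{remark}\label{r:ext}
The class $\fG$ is stable under three operations. First, we may take the product of the basis with a finite probability space, which is added to $\F_0$. Second, we may replace $(f,\Phi)$ by $(-f(s,x,-y,-z,-k,u,v),-\Phi)$, which changes $J$ into $-J$. Third, we may let the outcome in the added finite space select the coefficients and the controls. By uniqueness for \eqref{e:sde} and \eqref{e:bsde}, the new cost is then the average of the selected costs. In particular, finitely many lotteries, correlated or not, can be regarded as ordinary controls in another game of $\fG$.
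\end{remark}

Our main technical result says that the cost functional cannot detect the order in a long list of pairs of controls.

\begin{theorem}\label{t:main}
For every $\eps>0$ there is an integer $L=L(\eps)$, depending only on $\eps$ and the structural data, with the following property. For every game in $\fG$ and all $u_1,\dots,u_L\in\cU$, $v_1,\dots,v_L\in\cV$, there are $n<m$ such that
\[
|J(u_n,v_m)-J(u_m,v_n)|\le\eps.
\]
\end{theorem}

The proof occupies the Appendix.

\section{Lotteries, regret and correlated equilibria}

We put
\[
\delta_N:=\inf_{\eps>0}\Big(2\eps+\frac{2C_JL(\eps)}N\Big).
\]
These numbers are positive, tend to zero, and depend only on the structural data. We begin with a uniform law of large numbers for martingales, in the spirit of Pisier~\cite{Pi}. Its proof uses that Theorem~\ref{t:main} holds for an arbitrary past $\F_0$.

\begin{lemma}\label{l:lln}
Fix a game in $\fG$. On a finite probability space with expectation $\mathsf E$ and filtration $(\mathcal G_m)_{0\le m\le N}$, let $q_1,\dots,q_N$ be an adapted sequence with values in $\Delta(\cV)$, and let $\bar q_m=\mathsf E[q_m|\mathcal G_{m-1}]$. Then
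\[
\mathsf E\sup_{u\in\cU}\frac1N\sum_{m=1}^N\big(J(u,q_m)-J(u,\bar q_m)\big)\le\delta_N.
\]
The same holds for $-J$, and with the roles of the players exchanged.
\end{lemma}

\begin{proof}
Let $u^*$ be any $\mathcal G_N$-measurable random element of $\cU$, and put $c_m=\mathsf E[J(u^*,q_m)-J(u^*,\bar q_m)]$. It suffices to show that $\sum_mc_m\le N\delta_N$.

Let $p_n$ be the conditional law of $u^*$ given $\mathcal G_n$. If $n\ge m$, then $q_m$ and $\bar q_m$ are $\mathcal G_n$-measurable. If $n<m$, then $p_n$ is $\mathcal G_{m-1}$-measurable. Hence
\[
\mathsf E\big[J(p_n,q_m)-J(p_n,\bar q_m)\big]=c_m\mathbf 1_{\{n\ge m\}}.
\]
We add to $\F_0$ the finite probability space, conditionally independent draws $u_n,v_m,\bar v_m$ from $p_n,q_m,\bar q_m$, and an independent fair coin. On heads we keep the game and put $v_m'=v_m$. On tails we change $J$ into $-J$ and put $v_m'=\bar v_m$. By Remark~\ref{r:ext} this is a game in $\fG$, and its cost functional satisfies $J'(u_n,v'_m)=\frac12c_m\mathbf 1_{\{n\ge m\}}$.

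By Theorem~\ref{t:main}, fewer than $L(\eps)$ indices $m$ can have $c_m>2\eps$. Since $c_m\le2C_J$, we get $\sum_mc_m\le2\eps N+2C_JL(\eps)$ for every $\eps$. The last assertion has the same proof.
\end{proof}

Applying the lemma to $N$ independent draws, we see that for every $p\in\Delta(\cU)$ there is an $N$-lottery $\hat p$ on the support of $p$ with
\begin{equation}\label{e:sparse}
J(\hat p,v)\ge J(p,v)-\delta_N\qquad\text{for all }v\in\cV.
\end{equation}
The corresponding statement holds for Player~II.

\begin{theorem}\label{t:lot}
For every game in $\fG$ and all admissible sets there is a value $w$, and for every $N$ each player has a $2\delta_N$-optimal $N$-lottery. In particular, some $N\times N$ matrix subgame has a value within $2\delta_N$ of $w$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} and Remark~\ref{r:ext} exclude the sequences described in Lemma~\ref{l:mm}, so the value exists. Apply \eqref{e:sparse} and its counterpart to $\delta_N$-optimal lotteries. The two lists obtained define the matrix subgame.
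\end{proof}

Suppose now that the game is played $N$ times, and that after each round Player~I is told the lottery which his opponent has used.

\begin{theorem}\label{t:reg}
For every game in $\fG$, every admissible set $\cU_0$ and every $N$, there are $N$-lotteries $p_m=p_m(q_1,\dots,q_{m-1})$ on $\cU_0$, $1\le m\le N$, such that for all $q_1,\dots,q_N\in\Delta(\cV)$,
\[
\frac1N\sum_{m=1}^NJ(p_m,q_m)\ \ge\ \sup_{u\in\cU_0}\frac1N\sum_{m=1}^NJ(u,q_m)-3\delta_N.
\]
\end{theorem}

\begin{proof}
We use the minimax duality argument of Abernethy, Agarwal, Bartlett and Rakhlin~\cite{AABR}. Define bounded functions backwards by $G_N(q_1,\dots,q_N)=\sup_{u\in\cU_0}\sum_mJ(u,q_m)$ and
\begin{equation}\label{e:G}
G_{m-1}(q_1,\dots,q_{m-1})=\inf_{p\in\Delta(\cU_0)}\ \sup_{q\in\Delta(\cV)}\big[G_m(q_1,\dots,q_{m-1},q)-J(p,q)\big].
\end{equation}
Lemma~\ref{l:mm} applies to $J(u,q)-G_m(\dots,q)$ on $\cU_0\times\Delta(\cV)$. Indeed, given sequences as in that lemma, we may pass to a subsequence along which the averages of $G_m$ converge, and we then contradict Theorem~\ref{t:main}. Hence
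\[
G_{m-1}=\sup_{Q\in\Delta(\Delta(\cV))}\Big[\int G_m(\dots,q)\,Q(dq)-\sup_{u\in\cU_0}\int J(u,q)\,Q(dq)\Big].
\]
Let $\eta>0$. Choosing nearly optimal $Q$ successively, we obtain a random sequence $(q_m)$ as in Lemma~\ref{l:lln} with
\[
G_0\le\eta+\mathsf E\Big[\sup_{u\in\cU_0}\sum_mJ(u,q_m)-\sum_m\sup_{u\in\cU_0}J(u,\bar q_m)\Big]\le\eta+N\delta_N.
\]
Thus $G_0\le N\delta_N$. Choose $p_m$ within $\delta_N$ of the infimum in \eqref{e:G}. Summation gives $G_N-\sum_mJ(p_m,q_m)\le2N\delta_N$. Finally, replace each $p_m$ by the $N$-lottery in \eqref{e:sparse}.
\end{proof}

We pass to $I\ge2$ players, with action sets $U^i$, admissible sets $\cU_0^i$ and cost functionals $J^i$ which they maximize. Assume that each $J^i$ satisfies (H3.1)--(H3.3) as a game between Player $i$ and the group of the others. Let $C_J$ and $\delta_N$ denote the largest of the corresponding constants. A lottery $\pi$ on $\prod_i\cU^i_0$ is an \emph{$\eps$-correlated equilibrium} if
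\[
\int\big[J^i(\varphi(u^i),u^{-i})-J^i(u)\big]\,\pi(du)\le\eps\qquad\text{for all }i\text{ and all maps }\varphi:\cU_0^i\to\cU_0^i.
\]

\begin{theorem}\label{t:ce}
Under these assumptions, for all admissible sets and all integers $N,H\ge1$, there is a $(3\delta_N+2C_J/H)$-correlated equilibrium supported by at most $N^H(HN)^I$ profiles.
\end{theorem}

\begin{proof}
We combine Theorem~\ref{t:reg} with the reduction of Dagan, Daskalakis, Fishelson and Golowich~\cite{DDFG} and Peng and Rubinstein~\cite{PR}. Consider $N^H$ rounds, labelled lexicographically by $\{1,\dots,N\}^H$. A word $a$ of length $h\le H$ determines the block of rounds whose labels begin with $a$.

In each block of a word of length less than $H$, Player $i$ runs a new copy of the rule of Theorem~\ref{t:reg} over the $N$ sub-blocks. Before a sub-block $a$ the rule proposes a lottery $p_a$. Afterwards it receives the average $q_a$, over the rounds of $a$, of the product of the other players' lotteries. In each round the player uses the average of the $H$ proposals attached to the blocks containing that round. Let $\pi$ be the average over all rounds of the product of all players' lotteries. Its support has the stated size.

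Let $S_h$ be the mean of $\sup_{u\in\cU_0^i}J^i(u,q_a)$ over the words $a$ of length $h$. The mean of $J^i(p_a\circ\varphi^{-1},q_a)$ over these words is at most $S_h$. By Theorem~\ref{t:reg}, the mean of $J^i(p_a,q_a)$ is at least $S_{h-1}-3\delta_N$. The gain from $\varphi$ is therefore at most
\[
\frac1H\sum_{h=1}^H(S_h-S_{h-1}+3\delta_N)\le3\delta_N+\frac{2C_J}H.\qedhere
\]
\end{proof}

\section{The size of the lotteries: upper and lower bounds}

\begin{definition}
A game in $\fG$ is a \emph{Girsanov game} if $f=g(s,u,v)+h(s,u,v)\cdot z+k$, $l\ge-1$, and the random coefficients $g,h,l,\Phi$ do not depend on $x$.
\end{definition}

Then $|g|,|h|,|\Phi|\le C_0$, and $J$ is given by \eqref{e:dens} and \eqref{e:lin}. This is the weak formulation of games with controlled drift, as in Hamad\`ene and Lepeltier~\cite{HL}, with controlled jump intensities added. The state is a fixed functional of $\omega$, and the coefficients may depend on its path in a merely measurable way. Each player may observe any part of this state exactly.

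\begin{theorem}\label{t:gir}
Consider a Girsanov game with $V$ finite, and put $\theta=|V|\,T\big(dC_0^2+\int_E\rho^2d\lambda\big)$. If $u_1,\dots,u_N$ are drawn independently from $p\in\Delta(\cU)$, then
\begin{equation}\label{e:rate}
\mathsf E\sup_{v\in\cV}\Big|\frac1N\sum_{i=1}^NJ(u_i,v)-J(p,v)\Big|\le2C_0(1+T)\sqrt{\frac{|V|}N}\,\exp\Big(\frac\theta2+\sqrt{2\theta\log N}\Big).
\end{equation}
If $U$ is finite too, there is a structural constant $C$ such that, for all admissible sets, all $\eps\le\frac12$ and all $N\ge\eps^{-2}\exp\big(C\sqrt{\log(1/\eps)}\big)$, each player has an $\eps$-optimal $N$-lottery.
\end{theorem}

\begin{proof}
\emph{$1^{st}$ step: a matrix valued martingale.} By the usual symmetrization inequality, the left side of \eqref{e:rate} is at most twice the supremum of
\[
\Sigma=\frac1{N2^N}\sum_{\tau\in\{-1,1\}^N}\sum_{i=1}^N\chi_\tau\,\tau_i\,J(u_i,v_\tau)
\]
over all $u_i\in\cU$, $v_\tau\in\cV$ and signs $\chi_\tau$. Fix these, let $\Lambda^{i\tau}$ be the density \eqref{e:dens} of $(u_i,v_\tau)$, and consider the $N\times2^N$ matrix
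\[
A_s^{i\tau}=(N2^N)^{-1/2}\,\tau_i\,\Lambda^{i\tau}_s.
\]
Since $A_0A_0^\top=\mathrm{Id}/N$, we have $|A_0|_r=N^{1/r-1/2}$.

For a scalar coefficient $\phi(s,u,v)$, let $\phi\circ A$ be the matrix with entries $\phi(s,u_i(s),v_\tau(s))A^{i\tau}$. Then $A$ is a square integrable martingale with
\[
dA_s=\sum_{c=1}^d(h^c\circ A_{s-})\,dB^c_s+\int_E(l(e)\circ A_{s-})\,\tilde\mu(ds,de).
\]
With the unit vectors $\mathbf x=(N^{-1/2})_i$ and $\mathbf y=(2^{-N/2}\chi_\tau)_\tau$, formula \eqref{e:lin} reads
\begin{equation}\label{e:Sig}
\Sigma=\E\Big[\Phi\,\mathbf x^\top A_T\,\mathbf y+\int_0^T\mathbf x^\top(g\circ A_s)\,\mathbf y\,ds\Big].
\end{equation}

\emph{$2^{nd}$ step: Schatten norms.} Let $r\ge2$. For $a\in V$, let $\Pi_a$ be the projection onto the columns $\tau$ with $v_\tau(s)=a$, and let $D_a$ be the diagonal matrix with entries $\phi(s,u_i(s),a)$. Then $\phi\circ A=\sum_aD_aA\Pi_a$. The $\Pi_a$ are mutually orthogonal, so
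\begin{equation}\label{e:schur}
|\phi\circ A|_r^2=\Big|\sum_a(D_aA\Pi_a)(D_aA\Pi_a)^\top\Big|_{r/2}\le\sum_a|D_aA\Pi_a|_r^2\le|V|\,\sup|\phi|^2\,|A|_r^2.
\end{equation}
By Lemma~\ref{l:bcl}, every mollification $F$ of $|\cdot|_r^2$ satisfies $F''(A)[A',A']\le2(r-1)|A'|_r^2$. We apply It\^o's formula to $F(A_s)$, remove the mollification, and use \eqref{e:schur}. This gives
\[
\E|A_s|_r^2\le|A_0|_r^2+(r-1)\frac\theta T\int_0^s\E|A_t|_r^2\,dt.
\]
By Gronwall's lemma, $\E|A_s|_r\le e^{(r-1)\theta/2}N^{1/r-1/2}$. (Lemma~\ref{l:bcl} is used in a similar way for products of random matrices in~\cite{HNTW}.)

\emph{$3^{rd}$ step: conclusion.} The operator norm is at most $|\cdot|_r$. Hence \eqref{e:Sig} and \eqref{e:schur} yield
\[
\Sigma\le C_0(1+T)\sqrt{|V|}\;e^{(r-1)\theta/2}N^{1/r-1/2}.
\]
The choice $r=2+\sqrt{2\theta^{-1}\log N}$ proves \eqref{e:rate}. For the last assertion, take $C$ so large that the right side of \eqref{e:rate} is at most $\eps/2$, and sample from an $\eps/2$-optimal lottery. Player~II is treated in the same way.
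\end{proof}

The next theorem shows that the exponent $2$ is exact, and that it is lost when the volatility is controlled. In both parts the admissible sets are finite sets chosen in dependence on $\eps$.

\begin{theorem}\label{t:low}
Let $T=1$ and let $\eps>0$ be sufficiently small.

{\rm(i)} In the Girsanov game with $U=V=\{-1,1\}$, $g=uv$ and $h=l=\Phi=0$, there are admissible sets for which every $\eps$-optimal lottery of Player~I uses at least $\eps^{-2}/7$ controls.

{\rm(ii)} Let $U=\{-1,1\}$, $V=\{0,1\}$, $dX_s=u_sv_s\,dB_s$, $X_0=0$ and $f=0$. There are a $1$-Lipschitz function $\Phi:\R\to[-1,1]$, depending on $\eps$, and admissible sets for which every $\eps$-optimal lottery of Player~I uses more than $\eps^{-6}$ controls.
\end{theorem}

\begin{proof}
Both parts use the same observation. Let $N$ be even, $\cU_0=\{u_1,\dots,u_N\}$ and $\cV_0=\{v_\tau:\tau\in\{-1,1\}^N,\ \sum_i\tau_i=0\}$. Suppose that
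\begin{equation}\label{e:shat}
|J(u_i,v_\tau)-c\,\tau_i|\le c'\qquad\text{for all }i,\tau.
\end{equation}
The uniform lottery shows that $w\ge-c'$. A lottery on at most $N/2$ controls earns at most $-c+c'$ against a $v_\tau$ with $\tau_i=-1$ on its support. It is therefore not $\eps$-optimal if $\eps<c-2c'$.

(i) Let $u_0,\dots,u_N$ be distinct Rademacher functions on $[0,1]$, and let $v_\tau=\operatorname{sign}(u_0+\sum_{i\ge1}\tau_iu_i)$. By symmetry and Khintchine's inequality, \eqref{e:shat} holds with $c'=0$ and
\[
c=\frac1{N+1}\int_0^1|u_0+\dots+u_N|\,ds\ge\big(3(N+1)\big)^{-1/2}.
\]
Take the largest even $N$ with $3(N+1)<\eps^{-2}$.

(ii) Let $N=2^n$, and index the controls of Player~I by $i\in\{0,1\}^n$. Put
\[
\eta=\big((2n+6)(5/4)^n\big)^{-1/2},\qquad\Phi(x)=\frac\eta{2\pi}\cos\frac{2\pi x}\eta.
\]
Divide $[0,1]$ into intervals $I_S$, $S\subset\{1,\dots,n\}$, of lengths $(2n+6)\eta^24^{-|S|}$, arranged by decreasing $|S|$. On $I_S$ let $u_i$ be the Walsh function $W_S(i)=\prod_{j\in S}(-1)^{i_j}$. For every control $v$ we then have
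\[
X_1^{u_i,v}=\sum_Sm_SW_S(i),\qquad m_S=\int_{I_S}v_s\,dB_s.
\]
Fix $\tau$ and expand $y(i)=(1-\tau_i)/4$ as $\sum_S\hat y_SW_S(i)$. Player~II will steer all the $N$ numbers $X^{u_i,v}_1/\eta$ into $y(i)+\mathbb Z$ at once. The construction is a Brownian form of randomized nearest plane rounding~\cite{Kl}.

The functions $\prod_{j\in S}i_j=2^{-|S|}\sum_{R\subset S}(-1)^{|R|}W_R(i)$ are integer valued. So it suffices to achieve, with some integers $z_S$,
\[
m_R=\eta\Big(\hat y_R+(-1)^{|R|}\sum_{S\supset R}2^{-|S|}z_S\Big)\qquad\text{for all }R.
\]
When $I_R$ begins, the $z_S$ with $S\supsetneq R$ are known. The permitted values of $m_R$ thus form a known arithmetic progression of step $a=\eta2^{-|R|}$. Let $v_\tau=1$ until the increment of $B$ on $I_R$ hits this progression, and $v_\tau=0$ on the rest of $I_R$. The point which is hit determines $z_R$. If there is no hit, put $v_\tau=0$ after $I_R$.

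In a period of length $a^2$, a Brownian increment exceeds $a$ in modulus with probability greater than $0.3$. Hence a failure on $I_R$ has conditional probability at most $0.7^{2n+6}\le2^{-n}/8$. With probability at least $7/8$ there is no failure at all, and then $\Phi(X_1^{u_i,v_\tau})=\tau_i\eta/2\pi$ for every $i$. So \eqref{e:shat} holds with $c=\eta/2\pi$ and $c'=c/4$.

Take the largest $n$ with $\eps<\eta/4\pi$. Then $\eps^{-6}\le(4\pi)^6(2n+8)^3(125/64)^{n+1}$, which is less than $N/2=2^{n-1}$ for small $\eps$.
\end{proof}

\begin{remark}
We do not know whether lotteries of size polynomial in $1/\eps$ always suffice for the games in~(ii). Note also that Theorem~\ref{t:gir} concerns independent draws and gives no rate for the regret in Theorem~\ref{t:reg}.
\end{remark}

\section{Appendix: the proof of Theorem \ref{t:main}}

\subsection{Arrays}

Suppose that the theorem fails for some $\eps>0$. For each $\kappa\ge1$ we then have a game in $\fG$ and controls $u_n,v_n$, $n\ge1$, with $|J(u_n,v_m)-J(u_m,v_n)|>\eps$ for $n<m\le\kappa$. \emph{All random objects below may depend on $\kappa$, which we omit from the notation.} Limits in $\kappa$, $n$ and $m$ are taken along one fixed free ultrafilter, and we write
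\[
\Lim_1=\lim_n\lim_m\lim_\kappa,\qquad\Lim_2=\lim_m\lim_n\lim_\kappa.
\]
Since $\Lim_1J(u_m,v_n)=\Lim_2J(u_n,v_m)$, we shall have a contradiction once we prove
\begin{equation}\label{e:goal}
\Lim_1J(u_n,v_m)=\Lim_2J(u_n,v_m).
\end{equation}

``Bounded'' and ``$L^2$-bounded'' always mean uniformly in $\kappa,n,m$. An object is \emph{fixed} if it depends on neither $n$ nor $m$. Given Hilbert spaces depending on $\kappa$, their ultraproduct is a Hilbert space with inner product $\lim_\kappa\langle\cdot,\cdot\rangle$. For bounded sequences $x_n,y_m$ with weak limits $x,y$ in the ultraproduct,
\begin{equation}\label{e:hil}
\Lim_1\langle x_n,y_m\rangle=\Lim_2\langle x_n,y_m\rangle=\langle x,y\rangle.
\end{equation}

We use the three measure spaces
\[
S_0=(\Omega,\F_T,P),\qquad S_1=(\Omega\times(0,T],\mathcal P,P\otimes ds),\qquad S_2=S_1\otimes(E,\lambda'),
\]
where $\lambda'$ is a finite measure equivalent to $\lambda$ and independent of $\kappa$. An \emph{array} is a family $\xi=(\xi^{nm})$ of measurable functions on one of these spaces. We put
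\[
\|\xi\|_r=\max_{i=1,2}\Lim_i\|\xi^{nm}\|_{L^r}\quad(r\ge1),\qquad\|\xi\|_0=\big\||\xi|\wedge1\big\|_1,
\]
and we call $\xi$ \emph{negligible} if $\|\xi\|_0=0$. On $S_2$, convergence for $\|\cdot\|_0$ is the same as convergence with $\lambda'$ replaced by $\lambda|_{E_0}$, for every $E_0$ with $\lambda(E_0)<\infty$.

\begin{lemma}\label{l:alg}
Let $\mathcal A$ be an algebra of bounded complex arrays which is closed under conjugation and contains all products $a_nb_m$ of bounded sequences. Let $\bar{\mathcal A}$ be its closure for $\|\cdot\|_0$.

{\rm(i)} $\bar{\mathcal A}$ contains the $L^2$-bounded arrays which depend on only one of $n,m$, and all continuous functions of finitely many of its elements.

{\rm(ii)} Elements of $\bar{\mathcal A}$ bounded by $c$ are $\|\cdot\|_2$-limits of elements of $\mathcal A$ bounded by $c+1$. The $L^2$-bounded elements are $\|\cdot\|_{3/2}$-limits of elements of $\mathcal A$.
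\end{lemma}

\begin{proof}
The first part of (i) follows by truncation. Every $\xi\in\bar{\mathcal A}$ satisfies $\|\mathbf 1_{\{|\xi|>R\}}\|_1\to0$ as $R\to\infty$. On a ball, a continuous function is a uniform limit of polynomials in the variables and their conjugates. This proves (i). For (ii), compose an approximant with a polynomial which, on its range, is close to the projection onto the disc of radius $c$. In the $L^2$-bounded case, first truncate at level $c$, at a cost $O(c^{-1/3})$ in $L^{3/2}$.
\end{proof}

An array is \emph{split} if it lies in the $\|\cdot\|_0$-closure of the linear span of the bounded products $a_nb_m$. The next lemma shows that inner products taken at each point of the measure space are split.

\begin{lemma}\label{l:reg}
Consider a measure space whose total mass is bounded in $\kappa$. At each point let $a_n,b_m$ be vectors in the unit ball of a real Hilbert space, which may depend on the point. Assume that all their inner products are measurable. For $j\ge1$ put
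\begin{equation}\label{e:D}
\begin{gathered}
G=(\langle b_i,b_k\rangle)_{i,k\le j},\qquad\alpha_n=(\langle a_n,b_i\rangle)_{i\le j},\qquad\beta_m=(\langle b_m,b_i\rangle)_{i\le j},\\
D^{nm}=\langle a_n,b_m\rangle-\alpha_n^\top(G+\mathrm{Id}/j)^{-1}\beta_m.
\end{gathered}
\end{equation}
Then $\|D\|_2\to0$ as $j\to\infty$. In particular, $\langle a_n,b_m\rangle$ is split. It is also split if the norms of $a_n,b_m$ are merely $L^2$-bounded.
\end{lemma}

\begin{proof}
We have $D^{nm}=\langle Ra_n,b_m\rangle$, where $R=(\mathrm{Id}+j\sum_{i\le j}b_i\otimes b_i)^{-1}$ satisfies $0\le R\le\mathrm{Id}$ and
\begin{equation}\label{e:min}
\langle x,Rx\rangle=\min_{c\in\R^j}\Big\{\Big|x-\sum_{i\le j}c_ib_i\Big|^2+\frac{|c|^2}j\Big\}.
\end{equation}
Hence $|D^{nm}|^2\le|Rb_m|^2\le1/j$ for $m\le j$.

The number $\lim_\kappa\int|D^{nm}|^2$ is the inner product of the bounded tensor fields $(Ra_n)^{\otimes2}$ and $b_m^{\otimes2}$ in an ultraproduct of $L^2$-spaces. Let $y$ be the weak limit of $b_m^{\otimes2}$, and let $\eta>0$. By Mazur's theorem, $y$ is within $\eta$ of a convex combination of $b_1^{\otimes2},\dots,b_{j_0}^{\otimes2}$, for some $j_0$ which does not depend on $j$. By \eqref{e:hil}, $\|D\|_2^2\le C(\eta+1/j)$ for $j\ge j_0$. The last assertion follows by truncation and scaling.
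\end{proof}

We next separate the slow part of a sequence of processes from its oscillating part, in analogy with the compact and weakly mixing parts in ergodic theory. Equip the bounded sequences of real predictable processes with the semi-inner product
\[
(a,a')=\lim_n\lim_\kappa\E\int_0^Ta_n(s)a_n'(s)\,ds.
\]
Let $\mathcal C$ be the linear span of the sequences $g\,\vartheta_n\mathbf 1_{(t,t']}$, where $g$ is a fixed bounded predictable process, $\vartheta_n$ is bounded and $\F_t$-measurable, and $t<t'$ do not depend on $n,\kappa$. This is an algebra containing the constants. A bounded sequence is \emph{fast} if it is orthogonal to $\mathcal C$. The same terms are used for sequences indexed by $m$.

\begin{lemma}\label{l:fast}
{\rm(i)} Let $|a_n|\le1$ and $\eta>0$. There are $\bar a\in\mathcal C$ and a fast $\tilde a$, both bounded by $3$, with $\|a-\bar a-\tilde a\|_2\le\eta$.

{\rm(ii)} A fast sequence remains fast when multiplied by an element of $\mathcal C$, or by the left limits of a bounded sequence of martingales with the same index.

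{\rm(iii)} If $b_m$ is fast and $z_n$ is $L^2$-bounded on $S_1$, then $\int_0^Tz_nb_m\,ds$ is negligible. The same holds with $n$ and $m$ exchanged.
\end{lemma}

\begin{proof}
(i) Let $c^j\in\mathcal C$ be a minimizing sequence for the distance to $a$. Truncation to $[-1,1]$ does not increase this distance and is a uniform limit of polynomials, so we may assume that $|c^j|\le2$. The $c^j$ converge in the ultraproduct over $(n,\kappa)$ of the spaces $L^2(S_1)$. After truncation, their limit has a representative $c$ with $|c|\le2$. Take $\tilde a=a-c$ and $\bar a=c^j$ with $j$ large.

(ii) Since $\mathcal C$ is an algebra, fast sequences remain fast when multiplied by bounded elements of the closure of $\mathcal C$. A martingale bounded by $1$ is within $\sqrt\eta$, in $L^2(S_1)$, of the step process obtained by freezing it on a grid of mesh $\eta$. So bounded sequences of martingales belong to this closure.

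(iii) Let $a$ be fast and $I_n(s)=\int_0^sa_n\,dt$. The sequence $I$ is adapted and uniformly Lipschitz, so it lies in the closure of $\mathcal C$. Hence $\lim_n\lim_\kappa\E I_n(T)^2=2(I,a)=0$.

For each $i$ the process $b_i$ is fixed, so $(b_ib_m)_m$ is fast. It follows that $\lim_m\lim_\kappa\E(\int_0^Tb_ib_m\,ds)^2=0$. The weak limit of $b_m^{\otimes2}$ in the ultraproduct of the spaces $L^2(\Omega\times[0,T]^2)$ is thus orthogonal to every $b_i^{\otimes2}$. As it lies in their closed span, it is zero. Discarding events of small probability, we may assume that $\int_0^Tz_n^2\,ds$ is bounded. Now apply \eqref{e:hil} to $\E(\int_0^Tz_nb_m\,ds)^2=\langle z_n^{\otimes2},b_m^{\otimes2}\rangle$.
\end{proof}

\subsection{Stochastic integrals and conditional expectations}

\begin{definition}
An array of martingales $M=\int_0^\cdot h\,dB$ is \emph{fresh} if each component of $h$ is a finite sum of products $\phi_n\psi_m$ of fast sequences. For $k=0,1,2$, let $\cK_k$ be the $\|\cdot\|_0$-closure of the complex linear span of the arrays $a_nb_me^{\ii M}$ on $S_k$, with $a,b$ real and bounded and $M$ fresh. Here $M$ is evaluated at $T$ on $S_0$, and at the running time on $S_1$ and $S_2$.
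\end{definition}

The fresh martingales form a real vector space, which is stable under stopping at deterministic times. So Lemma~\ref{l:alg} applies to $\cK_k$, and $\cK_k$ contains the split arrays. It also contains every fresh $M$, which is the limit of $(e^{\ii\eta M}-1)/(\ii\eta)$ as $\eta\to0$.

\begin{lemma}\label{l:int}
{\rm(i)} Let $I_s$ be one of the following integrals:
\begin{itemize}
\item $\int_0^s\xi\,dt$, with $\xi\in\cK_1$ and $L^2$-bounded;
\item $\int_0^s\xi\,dB^c$, with $\xi\in\cK_1$ bounded and $1\le c\le d$;
\item $\int_0^s\int_E\xi\,d\tilde\mu$, with $\xi\in\cK_2$ and $|\xi|\le C\rho$.
\end{itemize}
Then $I_T\in\cK_0$ and $(I_{s-})\in\cK_1$.

{\rm(ii)} If $\xi\in\cK_2$ and $|\xi|\le\rho|K|$ with $K$ bounded in $L^2(P\otimes ds\otimes\lambda)$, then $\int_E\xi\,d\lambda\in\cK_1$.
\end{lemma}

\begin{proof}
With a uniformly small error we may replace $E$ by a set $E_0$ of finite $\lambda$-measure on which $\rho$ is bounded. By Lemma~\ref{l:alg}(ii) and It\^o's isometry we may then assume that $\xi=a_nb_me^{\ii M}$. In (ii) the exponential leaves the integral. What remains is an inner product in $L^2(E_0,\lambda)$, which is split by Lemma~\ref{l:reg}.

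In (i) we freeze $e^{\ii M}$ on a grid $(t_k)$ of mesh $\eta$, with an $L^2$-error $O(\sqrt\eta)$. The integral becomes a sum of terms $e^{\ii M_{s\wedge t_k}}$ times the integral of $\mathbf 1_{(t_k,t_{k+1}]}a_nb_m$. It therefore suffices to treat $\xi=a_nb_m$.

The integrals of $a_nb_m$ with respect to $dt$, $dt\,\lambda(de)$ and $\mu(dt,de)$ are inner products in the $L^2$-spaces of these finite measures, with $L^2$-bounded norms. They are split by Lemma~\ref{l:reg}.

For the Brownian integral, Lemma~\ref{l:fast}(i) shows that $a_nb_m$ is arbitrarily close for $\|\cdot\|_2$ to an array of the form
\[
\bar a_nb_m+\tilde a_n\bar b_m+\tilde a_n\tilde b_m.
\]
The integral of the last term is fresh. The integral of the first term is a finite sum of products $\vartheta_n\mathbf 1_{\{s>t\}}\cdot\int_0^sg\mathbf 1_{(t,t']}b_m\,dB^c$, and so it is split. The second term is treated in the same way.
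\end{proof}

The following lemma is the heart of the proof.

\begin{lemma}\label{l:cond}
Let $\xi\in\cK_0$ be $L^2$-bounded, and let $(N,Z,K)$ be given by \eqref{e:rep}. Then $(N_{s-})$ and the components of $Z$ belong to $\cK_1$, $K$ belongs to $\cK_2$, and $\Lim_1\E\xi=\Lim_2\E\xi$.
\end{lemma}

\begin{proof}
\emph{$1^{st}$ step: reduction.} Let $\lambda(E_0)<\infty$. If $\|\xi\|_{3/2}$ is small, then so are $\|N_-\|_0$, $\|Z\|_0$ and $\|K\|_0$. This follows from the Burkholder--Davis--Gundy inequality, because $\int_0^T|Z|^2ds\le[N]_T$ and
\[
\E\int_0^T\!\!\int_{E_0}(|K|\wedge1)\,\lambda(de)\,ds\le\E\Big[\big([N]_T^{1/2}\wedge1\big)\,\mu((0,T]\times E_0)\Big].
\]
For a fresh $M=\int h\,dB$, let $\mathcal E=\exp(\ii M+\frac12\langle M\rangle)$. This is a bounded martingale with $d\mathcal E=\ii\,\mathcal Eh\,dB$. The bracket $\langle M\rangle$ is bounded, and it is split by Lemma~\ref{l:reg}. By Lemma~\ref{l:alg} it thus suffices to treat $\xi=a_nb_m\mathcal E_T$ with real $|a_n|,|b_m|\le1$.

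From now on $(N,Z,K)$ denotes the representation \eqref{e:rep} of $a_nb_m$.

\emph{$2^{nd}$ step: $N_-$ and $K$ are split.} For $x,x'$ among the $a_n$ and $b_m$, consider the c\`adl\`ag versions of $\langle x,x'\rangle_s=\E[xx'|\F_s]$. Almost surely, they form a positive semidefinite kernel for all $s$. We apply Lemma~\ref{l:reg} to these inner products, on $\Omega\times(0,T]$ with the measure $P(d\omega)(ds+\mu(ds,E_0))$. Now $\alpha_n,\beta_m,G$ are bounded martingales, and
\begin{equation}\label{e:N}
N=\alpha_n^\top(G+\mathrm{Id}/j)^{-1}\beta_m+D,\qquad\lim_{j\to\infty}\max_{i=1,2}\Lim_i\E\int_0^TD_s^2\,\big(ds+\mu(ds,E_0)\big)=0.
\end{equation}
In particular $N_-$ is split.

Let $\alpha_n^+(s,e)$ be the sum of $\alpha_n(s-)$ and the jump integrand of $\alpha_n$, and define $\beta_m^+,G^+$ likewise. At the atoms $(s,e)$ of $\mu$ they coincide with $\alpha_n(s),\beta_m(s),G(s)$. Hence, almost everywhere on $S_2$, they are bounded and $G^+$ is positive semidefinite. The predictable function
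\[
N_{s-}+K_s(e)-(\alpha_n^+)^\top(G^++\mathrm{Id}/j)^{-1}\beta_m^+
\]
equals $D_s$ at the atoms of $\mu$. Its squared norm in $L^2(P\otimes ds\otimes\lambda|_{E_0})$ is therefore $\E\int_0^TD_s^2\,\mu(ds,E_0)$. By \eqref{e:N}, $K$ is split.

\emph{$3^{rd}$ step: $Z$ is split.} By polarization and \eqref{e:min}, $D=\Gamma^+-\Gamma^-$, where
\[
\Gamma_s^\pm=\inf_{c\in\mathbb Q^j}\Big\{\E\Big[\Big(\frac{a_n\pm b_m}2-\sum_{i\le j}c_ib_i\Big)^2\,\Big|\,\F_s\Big]+\frac{|c|^2}j\Big\}.
\]
These processes take values in $[0,1]$. They are supermartingales, being infima of martingales, and they are c\`adl\`ag by the explicit formula for the minimum. By the Doob--Meyer decomposition, the finite variation part of $D$ has expected total variation at most $2$, and its martingale part is bounded in $L^2$ by an absolute constant. The point is that these bounds do not depend on $j$.

Let $Z^D$ be the Brownian integrand of $D$, and apply It\^o's formula to $F(D)$ with $F(x)=\sqrt{\eta^2+x^2}$. The jump terms are nonnegative by convexity, and $|F'|\le1$. Hence
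\[
\frac12\,\E\int_0^TF''(D_s)|Z^D_s|^2ds\le3.
\]
Since $F''\ge1/(3\eta)$ on $[-\eta,\eta]$, we obtain $\E\int_0^T\mathbf 1_{\{|D|\le\eta\}}|Z^D|^2ds\le18\eta$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\|Z^D\|_1\le C\sqrt\eta+C\|D\|_2/\eta,
\]
with $C$ independent of $j$. Thus $\|Z^D\|_1\to0$ as $j\to\infty$.

On the other hand, $G$ is fixed, so It\^o's formula in \eqref{e:N} yields
\begin{equation}\label{e:Z}
Z_s-Z_s^D=\sum_{i\le j}\big(z_n^i(s)\,\beta_m^i(s-)+\alpha_n^i(s-)\,\hat z_m^i(s)\big),
\end{equation}
with sequences $z_n^i,\hat z_m^i$ which are $L^2$-bounded for each $j$. Consequently $Z$ is split.

\emph{$4^{th}$ step: the fresh martingale.} Let $\phi_n,\psi_m$ be fast, and multiply \eqref{e:Z} by $\phi_n\psi_m\mathbf 1_{(t,t']}$. By Lemma~\ref{l:fast}(ii), $\beta_m^i(s-)\psi_m$ and $\alpha_n^i(s-)\phi_n$ are fast. By Lemma~\ref{l:fast}(iii), every term on the right has a negligible time integral. Letting $j\to\infty$, we find that $\int_t^{t'}Z\cdot h\,ds$ is negligible for all $t<t'$.

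Now put
\[
I_s=\ii\int_0^s\mathcal E_t\,Z_t\cdot h_t\,dt.
\]
Freezing $\mathcal E$ on a grid of mesh $\eta$ changes $I_s$ by $O(\sqrt\eta)$ in $L^1$. So $I_s$ is negligible for each $s$. Since $\E|I_s-I_t|^2\le C|s-t|$, the process $I$ is negligible on $S_1$, and $\|I_T\|_{3/2}=0$.

By the product rule, $N\mathcal E-I$ is a square integrable martingale with initial value $N_0$ and terminal value $\xi-I_T$. Its integrands are $\mathcal E(Z+\ii N_-h)$ and $\mathcal EK$. By the second and third steps, its left limits and its Brownian integrand belong to $\cK_1$, and its jump integrand belongs to $\cK_2$. By the first step, the representation of $I_T$ is negligible. This proves the assertions on the representation of $\xi$. Finally, $\E\xi=\E[a_nb_m]+\E I_T$, so $\Lim_1\E\xi=\Lim_2\E\xi$ by \eqref{e:hil}.
\end{proof}

\subsection{End of the proof}

We first observe that the coefficients preserve the classes $\cK_k$. Let $F$ be one of $b,\sigma,\gamma,f,l,\Phi$, and let $\xi$ be a vector of real arrays in the appropriate class. By (H3.3) and partitions of unity, on $\{|\xi|\le R\}$ the array $F(\xi,u_n,v_m)$ is uniformly approximated by finite sums
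\[
\sum_kF(\xi^k,u^k,v^k)\,\chi_k(\xi)\,\chi'_k(u_n)\,\chi''_k(v_m).
\]
The nodes and the continuous functions $\chi_k,\chi_k',\chi_k''$ do not depend on $\kappa$. For $\gamma$ and $l$ the approximation is in $L^2(\lambda)$. The frozen coefficients are fixed and $L^2$-bounded. By Lemma~\ref{l:alg}(i), and letting $R\to\infty$, we see that $F(\xi,u_n,v_m)$ belongs to the corresponding class.

Let $X$ be the array of solutions of \eqref{e:sde} for the controls $(u_n,v_m)$. Let $X^R$ solve the same equation with $x$ replaced in the coefficients by its projection onto the ball of radius $R$. By induction and Lemma~\ref{l:int}(i), the Picard iterates for $X^R$, started at $\zeta$, have left limits in $\cK_1$ and terminal values in $\cK_0$. They converge uniformly in $\kappa,n,m$. Moreover, $X=X^R$ on $[0,T]$ outside an event of probability at most $C/R^2$. Hence $X_-\in\cK_1$ and $X_T\in\cK_0$.

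Let $(Y^j,Z^j,K^j)$ be the Picard iterates for \eqref{e:bsde}, started at zero. Suppose that $Y^j_-,Z^j\in\cK_1$ and $K^j\in\cK_2$. By Lemma~\ref{l:int}(ii) and the observation above, the $L^2$-bounded array
\[
g^j=f\Big(s,X_-,Y^j_-,Z^j,\int_EK^j(e)\,l(s,X_-,u_n,v_m,e)\lambda(de),u_n,v_m\Big)
\]
belongs to $\cK_1$. By Lemma~\ref{l:int}(i), the $L^2$-bounded array $\xi^j=\Phi(X_T)+\int_0^Tg^jds$ belongs to $\cK_0$. Its representation \eqref{e:rep} is
\[
\Big(Y^{j+1}+\int_0^\cdot g^j\,ds,\ Z^{j+1},\ K^{j+1}\Big).
\]
Lemma~\ref{l:cond} therefore gives the induction hypothesis for $j+1$, together with $\Lim_1\E\xi^j=\Lim_2\E\xi^j$. By Lemma~\ref{l:bsde}(ii), $\E\xi^j\to J(u_n,v_m)$ as $j\to\infty$, uniformly in $\kappa,n,m$. This proves \eqref{e:goal}, and with it Theorem~\ref{t:main}. \qed

\end{document}
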